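\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\qedbox}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{An Area Law for Block Selection in\\ Sparse Variational Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
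\maketitle

\begin{abstract}
Block-structured variational bounds for Gaussian processes replace the log-determinant of the residual covariance by a sum over blocks of the data. The loss depends on the partition, and existing guarantees for block selection require the data to form separated groups. We prove that no such structure is needed. First, in fixed dimension $d\ge2$, a randomized $O(N\log N)$ algorithm that reads only the inputs returns blocks of at most $b=N/B$ points whose effective dimensions sum, in expectation, to at most $(n^{1/d}+CB^{1/d})^d$. Here $n$ is the effective dimension of the whole residual. For Mat\'ern kernels, $C$ is independent of the inputs, the inducing points, the lengthscale and the noise level, and the variational bound loses $O(b^{-1/d})$ per observation at a fixed signal-to-noise ratio. For the RBF kernel, $C$ is logarithmic. Second, we determine the best partition for dense uniform inputs and short lengthscales. Its loss is an explicit surface tension times the least area that divides the domain. The rate is therefore optimal, and in the plane hexagonal blocks are asymptotically best. Finally, freeing the variational mean carries the guarantee over to the exact marginal likelihood. The main tool is a coarea inequality for arbitrary covariance matrices.
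\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian process (GP) regression on $N$ observations involves the determinant and the inverse of a dense $N\times N$ matrix. Sparse variational inference avoids both by summarizing the data in $M$ inducing variables and maximizing a lower bound on the marginal likelihood \citep{titsias2009,hensman2013}. Its accuracy is governed by the spectrum of the kernel matrix, and $M$ must be at least comparable to the number of directions that the data resolve \citep{burt2020}. For rough kernels, small noise or large domains, this number can be proportional to $N$. \citet{titsias2025} and \citet{bui2025tight} tighten the bound at a fixed $M$ by rescaling the conditional covariance, and \citet{bui2025structured} let the rescaling be block diagonal.

The last construction needs a partition of the data. \citet{hoxha2026} show that choosing it geometrically improves the bound and the predictions. They compare the loss with the Frobenius norm of the off-block residual, up to the square of a condition number. They also prove that their partition is optimal when the data form groups of exactly the block size that are nearly uncorrelated with each other and with the inducing points. Most data sets have no such groups, and the residual covariance left by trained inducing points is neither stationary nor sparse. This leaves the basic question open: \emph{does every data set have blocks that capture almost all of the residual log-determinant, and what do the best blocks look like?}

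We answer the first part for Mat\'ern and RBF kernels on arbitrary inputs in $\R^d$. Cutting a data set of effective dimension $n$ along a sphere of random radius creates only $O(n^{1-1/d}+1)$ additional effective dimensions, up to logarithms in the RBF case (Theorem~\ref{thm:sep}). Recursion gives an area law (Theorem~\ref{thm:area}). For Mat\'ern kernels, the block penalty $J$ with blocks of at most $N/B$ points and the dense log-determinant $\Gamma\le J$ satisfy
\[
(\E J)^{1/d}\le\Gamma^{1/d}+C(BL)^{1/d},
\]
where $L$ is a logarithm of the signal-to-noise ratio of one block. The relative error vanishes once $\Gamma/(BL)\to\infty$, wherever the inputs and the inducing points lie. We answer the second part for dense uniform inputs: optimal blocks minimize the area between them (Theorem~\ref{thm:sharp}).

Area laws are classical for homogeneous models. They include the multidimensional Szeg\H{o} theorem for a fixed dilated domain \citep{kac1954,widom1960,widom1980} and mutual information bounds for lattice systems \citep{wolf2008}. \citet{stein2014} shows that independent blocks can outperform low-rank approximations of spatial covariances. Vecchia approximations, whose conditioning sets overlap, are exponentially accurate for noise-free Green's functions of integer order on homogeneously spread points \citep{schafer2021}. In partitioned kernel ridge regression, the sum of local effective dimensions controls the risk. There it is assumed to be comparable to the global one \citep{tandon2016,mucke2019}, or is bounded through angles between feature subspaces \citep{carratino2021}. Theorem~\ref{thm:area} bounds its empirical version with leading constant one and no assumption on the inputs.

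Theorem~\ref{thm:sep} is modelled on the separator theorems for planar, geometric and $N$-body graphs \citep{lipton1979,miller1997,teng1998}, with the effective dimension in place of the number of vertices. We choose the spheres as in \citet{harpeled2011}. There is no graph whose cut edges could be counted, so the analysis is different: it bounds the cost of a cut by a commutator.

\section{Block Bounds}
\label{sec:bounds}

Let $y_i=f(x_i)+e_i$ for $i\in[N]$, with $N\ge2$, $f\sim\mathrm{GP}(0,k)$ and independent noise $e_i\sim\mathcal N(0,\sigma^2)$. Inputs may repeat. The inducing variables $\mathbf u$ are the values of $f$ at $M\ge0$ points $\mathbf Z$, with independent jitter of variance $\epsilon\ge0$ added. Let $\K$ be the covariance of $(f(x_i))_i$, let $\D$ be its covariance given $\mathbf u$, and put $\Q=\K-\D$ and $\A=\Id+\sigma^{-2}\D$. For $U\subset[N]$, $\A_U$ is the principal submatrix on $U$. For a partition $\cP$ of $[N]$, define
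\[
\Gamma=\log|\A|,\qquad J(\cP)=\sum_{U\in\cP}\log|\A_U|,\qquad \cE(\cP)=J(\cP)-\Gamma .
\]
The block bound of \citet{bui2025structured} and its dense endpoint are
\[
\cF_{\mathrm{BT}}(\cP)=\log\mathcal N(\y;0,\Q+\sigma^2\Id)-\tfrac12J(\cP),\qquad
\cF_{\mathrm E}=\cF_{\mathrm{BT}}(\cP)+\tfrac12\cE(\cP).
\]
They satisfy $\cF_{\mathrm{BT}}(\cP)\le\cF_{\mathrm E}\le\log p(\y)$. We call $\cE(\cP)$ the gap. By Fischer's inequality, merging blocks never increases it. Blocks of at most $b$ points cost $O(Nb^2)$ to factorize, and we write $B=N/b$.

\paragraph{Effective dimension.}
Put
\[
n(U)=\tr(\Id-\A_U^{-1}),\qquad n=n([N]),\qquad n(\cP)=\sum_{U\in\cP}n(U).
\]
By interlacing, $n(U)$ increases with $U$. Since $\A_S^{-1}\preceq(\A_U^{-1})_S$ for $S\subset U$, it is also subadditive. The cost of cutting $S$ out of $U$ therefore satisfies
\begin{equation}
0\le\Delta_U(S):=n(S)+n(U\setminus S)-n(U)\le n(S).
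\label{eq:delta}
\end{equation}
A subscript $\tau\in(0,1]$ means that $\sigma^2$ is replaced by $\sigma^2/\tau$. Integrating eigenvalue by eigenvalue gives
\begin{equation}
\Gamma=\int_0^1n_\tau\frac{d\tau}{\tau},\qquad J(\cP)=\int_0^1n_\tau(\cP)\frac{d\tau}{\tau}.
\label{eq:integral}
\end{equation}
It is thus enough to control effective dimensions, provided one partition works at all noise levels.

\section{Why Level Sets Make Good Cuts}
\label{sec:coarea}

In a weighted graph, the cuts along the level sets of a function $\phi$ integrate to $\sum_{i<j}w_{ij}|\phi_i-\phi_j|$. The following inequality plays the same role for effective dimension. We write $\mu_1\ge\mu_2\ge\cdots$ for singular values and $\|\cdot\|_p$ for the Schatten norm of a matrix or operator.

\begin{proposition}[Coarea inequality]
\label{prop:coarea}
Let $\D\succeq0$ be arbitrary, let $\boldsymbol\Phi=\operatorname{diag}(\phi_i)_{i\in U}$ be real, and let $S_t=\{i\in U:\phi_i>t\}$. For $1<p<\infty$ and $1/p+1/q=1$,
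\[
\int_\R\Delta_U(S_t)\,dt\le C_p\,
\bigl\|\A_U^{-1/2}(\A_U\boldsymbol\Phi-\boldsymbol\Phi\A_U)\A_U^{-1/2}\bigr\|_p\,
\bigl\|\Id-\A_U^{-1}\bigr\|_q ,
\]
where $C_p$ depends only on $p$.
\end{proposition}

The commutator is measured relative to $\A_U$, so no condition number appears. The proof in Appendix~\ref{app:coarea} triangularizes $\A_U^{1/2}\boldsymbol\Phi\A_U^{-1/2}$ twice, in increasing and in decreasing order of $\phi$. The integral is a trace against the difference of the two diagonal parts.

\paragraph{Why inducing points do no harm.}
\citet{hoxha2026} build their algorithm on the fact that the residual vanishes at the inducing points. We use the same fact differently. A function that vanishes on $\mathbf Z$ still does so after multiplication by $\phi$. A commutator estimate for the prior is therefore inherited by every residual.

\begin{proposition}[Transfer to residuals]
\label{prop:transfer}
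Let $\cH$ be the reproducing kernel Hilbert space (RKHS) of any kernel $k$. Suppose that multiplication by a real function $\phi$ is a bounded operator $\cM$ on $\cH$, and that
\[
\mu_j(\cM-\cM^*)\le\Lambda j^{-1/d}\qquad(j\ge1)
\]
for some $d\ge2$. Then, for all inputs, all inducing points, all $\epsilon\ge0$, $\sigma^2>0$ and $U\subset[N]$,
\[
\int_\R\Delta_U\bigl(\{i\in U:\phi(x_i)>t\}\bigr)\,dt\le C_0\,\Lambda\,n(U)^{1-1/d},
\]
where $C_0$ is an absolute constant.
\end{proposition}

The proof is in Appendix~\ref{app:transfer}.

\section{Separator Blocks}
\label{sec:blocks}

From now on the inputs lie in $\R^d$ with $d\ge2$, and $k(x,x')=\sigma_f^2k_0((x-x')/\ell)$. We write $s=\sigma_f^2/\sigma^2$ and consider two cases.
\begin{itemize}
\item $k_0$ is the Mat\'ern correlation of any smoothness $\nu>0$, with spectral density proportional to $(2\nu+|\xi|^2)^{-\nu-d/2}$. We allow $\epsilon=0$ and put $a=1$.
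\item $k_0(x)=e^{-|x|^2/2}$. We require $\epsilon>0$, taking $\epsilon=\sigma^2$ when $M=0$, and put
\[
a=\log\bigl[(N+M)\bigl(2+\sigma_f^2/\min\{\sigma^2,\epsilon\}\bigr)\bigr].
\]
\end{itemize}
The letter $C$ denotes constants that depend only on $d$ and $\nu$. With one lengthscale per coordinate, the coordinates are rescaled first.

\begin{theorem}[Separator theorem]
\label{thm:sep}
Let $U\subset[N]$, $c\in\R^d$ and $r>0$. Draw $R$ uniformly from $[r,2r]$ and let $S=\{i\in U:|x_i-c|\le R\}$. For all inputs, inducing points and hyperparameters,
\[
\E\,\Delta_U(S)\le C\bigl(a\,n(U)^{1-1/d}+a^d\bigr).
\]
\end{theorem}

Appendix~\ref{app:sep} proves this by applying Proposition~\ref{prop:transfer} to a radial bump. The Mat\'ern RKHS is a Sobolev space. On it, $\cM-\cM^*$ gains one derivative, which gives singular values of order $j^{-1/d}$. A bounded number of auxiliary inducing points, used only in the proof, makes the estimate uniform in $r/\ell$.

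\paragraph{Algorithm.}
Algorithm~\ref{alg:sep} looks for a ball that holds a fixed fraction of the current cell and whose double holds at most half. It cuts at a random radius between the two and recurses. It never evaluates the kernel.

\begin{algorithm}[ht]
\caption{Separator Blocks}
\label{alg:sep}
\begin{algorithmic}[1]
\REQUIRE Inputs $x_1,\dots,x_N\in\R^d$ and a block size $1\le b\le N$. Put $\beta=\frac12\,17^{-d}$.
\STATE \textbf{Cells.} Start from the single cell $[N]$. While some cell $U$ has more than $b$ points, apply steps 2--4 to it, with $m=\lceil\beta|U|\rceil$.
\STATE \textbf{Centre.} Draw $i\in U$ uniformly and put $c=x_i$. Let $r$ be the $m$th smallest of the distances $|x_j-c|$, $j\in U$.
\STATE \textbf{Balance.} If $r>0$ and more than $|U|/2$ points of $U$ lie within distance $2r$ of $c$, return to step 2.
\STATE \textbf{Cut.} If $r>0$, draw $S$ as in Theorem~\ref{thm:sep}. If $r=0$, let $S$ consist of $m$ points of $U$ located at $c$. Replace $U$ by $S$ and $U\setminus S$.
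\STATE \textbf{Blocks.} Go through the cells in any order. Add each to the current block if the total stays at most $b$, and open a new block otherwise.
\RETURN the partition $\cP$ into blocks.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Area law]
\label{thm:area}
Algorithm~\ref{alg:sep} runs in expected time $O(N\log N)$ for fixed $d$ and returns at most $2B+1$ blocks of at most $b$ points. Let $L=\log(1+bs)$. For all inputs, inducing points and hyperparameters,
\begin{align}
\bigl(\E\,n(\cP)\bigr)^{1/d}&\le n^{1/d}+CaB^{1/d},\label{eq:area-n}\\
\bigl(\E\,J(\cP)\bigr)^{1/d}&\le\Gamma^{1/d}+Ca(BL)^{1/d},\label{eq:area-J}\\
\E\,\cE(\cP)&\le CaB^{1/d}\int_0^1n_\tau^{1-1/d}\frac{d\tau}{\tau}+Ca^dBL.\label{eq:area-E}
\end{align}
In particular, for Mat\'ern kernels,
\begin{equation}
\E\,\cE(\cP)\le CN\,b^{-1/d}\log(2+s).
\label{eq:per-datum}
\end{equation}
\end{theorem}

The expectations are over the algorithm only. The quantities $n$ and $\Gamma$ are those of the residual, so Eq.~\eqref{eq:area-J} bounds the relative error in the term that the blocks approximate. Since $\cE\ge0$, keeping the smallest $J(\cP)$ among $t$ independent runs attains twice the bound \eqref{eq:area-E} with probability at least $1-2^{-t}$. The proof is in Appendix~\ref{app:area}.

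\paragraph{Refreshes.}
The guarantee survives training without reselecting the blocks. Let $\vartheta$ collect $\sigma_f^2$, $\ell$, $\sigma^2$ and $\mathbf Z$. Let $\vartheta^\circ$ be any state chosen independently of the algorithm's randomness, for example a maximizer of $\cF_{\mathrm E}$ for the observed $\y$. If $\hat\vartheta$ maximizes the block bound for the single partition $\cP$, then
\[
\cF_{\mathrm E}(\hat\vartheta)\ge\cF_{\mathrm{BT}}(\cP;\hat\vartheta)\ge\cF_{\mathrm{BT}}(\cP;\vartheta^\circ)
=\cF_{\mathrm E}(\vartheta^\circ)-\tfrac12\cE(\cP;\vartheta^\circ).
\]
Theorem~\ref{thm:area} at $\vartheta^\circ$ bounds the last term.

\paragraph{The homogeneous case.}
For uniform inputs the best gap can be computed to leading order. Write $\Per(S)$ for the perimeter of $S$ in $\R^d$, and let
\[
\mathcal A_B=\inf\Bigl\{\tfrac12\textstyle\sum_r\Per(\Omega_r)-d\Bigr\},
\]
where the infimum is over finite measurable partitions of $[0,1]^d$ into sets $\Omega_r$ of volume at most $1/B$. This is the least total area of the interfaces. For $\rho>0$ and $\hat k_0(\xi)=\int e^{-i\xi\cdot x}k_0(x)\,dx$, define
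\[
c_\rho(x)=\frac1{(2\pi)^d}\int e^{i\xi\cdot x}\log\bigl(1+\rho\hat k_0(\xi)\bigr)d\xi,\qquad
\varsigma=\frac12\int|x\cdot\omega|\,c_\rho(x)^2\,dx,
\]
where $\omega$ is any unit vector.

\begin{theorem}[Optimal blocks]
\label{thm:sharp}
Fix an integer $B\ge2$ and $\rho>0$. Let the inputs be the centres of the $N$ cells of a regular cubic grid on $[0,1]^d$, let $M=0$, and choose the noise so that $Ns\ell^d=\rho$. Let $\cE^\star$ be the smallest gap over all partitions into blocks of at most $N/B$ points. Then
\[
\lim_{\ell\to0}\ \lim_{N\to\infty}\ \ell^{d-1}\cE^\star=\varsigma\,\mathcal A_B .
\]
\end{theorem}

The minimum includes disconnected and interleaved blocks. The proof in Appendix~\ref{app:sharp} also shows that near-optimal partitions with at most $2B$ blocks converge, along subsequences, to least-area partitions. For $d=2$, the honeycomb theorem \citep{hales2001} gives $\mathcal A_B\sim12^{1/4}\sqrt B$ as $B\to\infty$, the value attained by regular hexagons.

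In this regime $n_\tau\le\tau\rho\ell^{-d}$, so for Mat\'ern kernels Eq.~\eqref{eq:area-E} is $O(B^{1/d}\ell^{1-d})$ as $\ell\to0$. The isoperimetric inequality in the cube gives $\mathcal A_B\ge B^{1/d}/C$. The leading term of Eq.~\eqref{eq:area-E} therefore cannot be improved by more than a constant, by any method of selection. By contrast, random blocks have a gap of order $\ell^{-d}$, the order of $\Gamma$ itself. This follows from Propositions 1 and 2 of \citet{hoxha2026}, because $\A$ has bounded operator norm here.

\section{Consequences}
\label{sec:consequences}

We now ask what the area law gives for the exact marginal likelihood and for prediction.

\subsection{Beyond the dense endpoint}

The endpoint $\cF_{\mathrm E}$ can still be far from $\log p(\y)$, because its mean has only $M$ degrees of freedom. A free mean, as used by \citet{cheng2017} and \citet{artemev2021}, removes this restriction. Take $M=0$ and the variational distribution $\mathcal N(\K\mathbf v,\K^{1/2}\mathbf M\K^{1/2})$, where $\mathbf M$ is block diagonal with blocks $\A_U^{-1}$. Its evidence lower bound is
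\[
\mathcal L(\mathbf v,\cP)=\log\mathcal N(\y;\K\mathbf v,\sigma^2\Id)-\tfrac12\mathbf v^\top\K\mathbf v-\tfrac12J(\cP).
\]

\begin{proposition}
\label{prop:exact}
For every $\y$, $\log p(\y)-\max_{\mathbf v}\mathcal L(\mathbf v,\cP)=\frac12\cE(\cP)$. On the other hand, if $\y$ follows the model, then any fixed set of $M$ inducing points has
\[
\E_{\y}\bigl[\log p(\y)-\cF_{\mathrm E}\bigr]\ge\tfrac12(n_0-M),\qquad n_0=\tr\K(\K+\sigma^2\Id)^{-1}.
\]
\end{proposition}

Consider a Mat\'ern kernel with bounded $s$. By Eq.~\eqref{eq:per-datum}, blocks of size $O(\delta^{-d})$ bring the maximum of $\mathcal L$ within $\delta N$ of the exact log marginal likelihood in expectation, for all $N$, all inputs and all responses. The same number bounds the KL divergence to the exact posterior. When $n_0$ is proportional to $N$ and $\delta$ is small, even the dense endpoint needs $M$ proportional to $N$ for this accuracy.

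\subsection{Block predictors}

Given $\mathbf u$, the posterior variances of the $f(x_i)$ sum to $\sigma^2n$ when all responses are used. They sum to $\sigma^2n(\cP)$ when each point uses only its own block. By Eq.~\eqref{eq:area-n}, blockwise prediction therefore increases the mean squared error under the model by an expected factor of at most
\[
\bigl(1+Ca(B/n)^{1/d}\bigr)^d.
\]
For $M=0$ this compares independent local GPs with the exact GP.

Held-out predictions are also controlled. For $i\in U\in\cP$, the leave-one-out variance of $y_i$ given $\mathbf u$ is $\sigma^2/[\A^{-1}]_{ii}$ with all the data and $\sigma^2/[\A_U^{-1}]_{ii}$ with its block. Since $[\A^{-1}]_{ii}\ge[\A_U^{-1}]_{ii}\ge1/(1+s)$, the total excess leave-one-out log loss under the model is
\[
\frac12\sum_{U\in\cP}\sum_{i\in U}\log\frac{[\A^{-1}]_{ii}}{[\A_U^{-1}]_{ii}}\le\frac{1+s}2\bigl(n(\cP)-n\bigr).
\]

\section{Conclusion}

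The loss of a block-structured bound is a boundary effect for every data set in fixed dimension, whatever the inducing points. A partition computed once from the inputs attains the optimal rate for Mat\'ern kernels, and attains it up to logarithms for the RBF kernel. For dense uniform inputs, block selection reduces to a least-area problem.

\paragraph{Limitations.}
The constants grow at least exponentially with $d$, and the rate uses the ambient dimension. The results therefore do not explain the gains observed on high-dimensional data, and they do not analyse the algorithm of \citet{hoxha2026}. Our blocks have at most $b$ points rather than exactly $b$. The guarantee covers changes of a common lengthscale, but not changes of the ratios between lengthscales. The RBF result needs positive jitter. Maximizing $\mathcal L$ over $\mathbf v$ is a kernel ridge regression, which we do not accelerate. We report no experiments.

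\subsection*{AI Use Statement}
This paper, including its proofs, was written by an AI system. The proofs have not been checked by a human referee or a proof assistant.

\appendix
\section{Proofs}

We use two classical facts about singular values.
\begin{itemize}
\item \emph{Macaev's theorem} \citep[Chapter III]{gohberg1970}. For $1<p<\infty$ there is a constant $c_p$, independent of the size, such that the strictly upper triangular part $\mathbf N$ of any square matrix $\mathbf Y$ satisfies $\|\mathbf N\|_p\le c_p\|\mathbf Y\|_p$.
\item \emph{Horn's inequality} \citep{horn1950}. For compact operators and $p>0$,
\[
\textstyle\sum_j\mu_j(XYZ)^p\le\sum_j\bigl(\mu_j(X)\mu_j(Y)\mu_j(Z)\bigr)^p.
\]
\end{itemize}
Also, $\mu_{i+j-1}(X+Y)\le\mu_i(X)+\mu_j(Y)$. Hence a bound of the form $\mu_j\le\Lambda j^{-1/d}$ passes to sums, up to a constant factor.

\subsection{Proof of Proposition~\ref{prop:coarea}}
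\label{app:coarea}

Write $\A$ for $\A_U$ and put $\G=\Id-\A^{-1}$. Both sides are unchanged when a constant is added to $\phi$, and both are positively homogeneous in $\phi$. We may therefore assume that $\phi_i\in[0,1]$. Outside $0\le t<1$, one side of the cut is empty and $\Delta_U(S_t)=0$.

Let $v_i$ be the $i$th column of $\A^{1/2}$, and let $\mathbf V_S$ have the columns $v_i$, $i\in S$. The orthogonal projector onto their span is $\mathbf P_S=\mathbf V_S\A_S^{-1}\mathbf V_S^\top$. Since $\mathbf V_S^\top\A^{-1}\mathbf V_S=\Id$,
\[
\tr(\mathbf P_S\G)=|S|-\tr\A_S^{-1}=n(S).
\]
Consequently
\begin{equation}
\int_\R\Delta_U(S_t)\,dt=\tr\bigl[(\mathbf H_+-\mathbf H_-)\G\bigr],\qquad
\mathbf H_+=\int_0^1\mathbf P_{S_t}dt,\quad
\mathbf H_-=\int_0^1(\Id-\mathbf P_{U\setminus S_t})\,dt.
\label{eq:H}
\end{equation}

The matrix $\mathbf X=\A^{1/2}\boldsymbol\Phi\A^{-1/2}$ satisfies $\mathbf Xv_i=\phi_iv_i$. Apply Gram--Schmidt to the $v_i$ in order of decreasing $\phi_i$, obtaining an orthonormal basis $(o_i)$. In this basis $\mathbf X$ is upper triangular with diagonal $(\phi_i)$. Moreover $\mathbf P_{S_t}=\sum_{\phi_i>t}o_io_i^\top$, so $\mathbf H_+=\sum_i\phi_io_io_i^\top$ is the diagonal part of $\mathbf X$. Thus $\mathbf N_+=\mathbf X-\mathbf H_+$ is strictly upper triangular and
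\[
\mathbf X-\mathbf X^\top=\mathbf N_+-\mathbf N_+^\top .
\]
The matrix $\mathbf N_+$, whose norm is the departure from normality of \citet{henrici1962}, is therefore the strictly upper triangular part of $\mathbf X-\mathbf X^\top$. Macaev's theorem gives $\|\mathbf X-\mathbf H_+\|_p\le c_p\|\mathbf X-\mathbf X^\top\|_p$.

Now apply Gram--Schmidt in order of increasing $\phi_i$, obtaining $(o_i')$. Then $\Id-\mathbf P_{U\setminus S_t}=\sum_{\phi_i>t}o_i'o_i'^\top$, so $\mathbf H_-=\sum_i\phi_io_i'o_i'^\top$. In this basis $\mathbf X$ is again upper triangular, with diagonal part $\mathbf H_-$, and the same bound holds for $\mathbf X-\mathbf H_-$. Hence
\[
\|\mathbf H_+-\mathbf H_-\|_p\le2c_p\|\mathbf X-\mathbf X^\top\|_p,\qquad
\mathbf X-\mathbf X^\top=\A^{-1/2}(\A\boldsymbol\Phi-\boldsymbol\Phi\A)\A^{-1/2}.
\]
H\"older's inequality in Eq.~\eqref{eq:H} finishes the proof, with $C_p=2c_p$.\qedbox

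\subsection{Proof of Proposition~\ref{prop:transfer}}
\label{app:transfer}

Let $\cH_Z$ be the RKHS of the covariance of $f$ given $\mathbf u$. For $\epsilon=0$ it is the subspace $\{h\in\cH:h|_{\mathbf Z}=0\}$. For $\epsilon>0$ it is $\cH$ with the inner product $\langle g,h\rangle+\epsilon^{-1}\sum_{z\in\mathbf Z}g(z)h(z)$. In both cases multiplication by $\phi$ is a bounded operator $\cM_Z$ on $\cH_Z$, and the inclusion $\iota:\cH_Z\to\cH$ is a contraction. The form $\langle\phi g,h\rangle-\langle g,\phi h\rangle$ takes the same value in the two inner products, because the terms at $\mathbf Z$ cancel. Therefore
\[
\cM_Z-\cM_Z^*=\iota^*(\cM-\cM^*)\iota,\qquad\mu_j(\cM_Z-\cM_Z^*)\le\Lambda j^{-1/d}.
\]

Define $E:\cH_Z\to\R^U$ by $Eh=(h(x_i)/\sigma)_{i\in U}$. Then $\A_U=\Id+EE^*$ and $E\cM_Z=\boldsymbol\Phi E$, where $\phi_i=\phi(x_i)$. It follows that
\[
\boldsymbol\Phi\A_U-\A_U\boldsymbol\Phi=E(\cM_Z-\cM_Z^*)E^*.
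\]
Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $\Id-\A_U^{-1}$. They lie in $[0,1]$ and sum to $n(U)$, and $\A_U^{-1/2}E$ has singular values $\sqrt{g_j}$. Take $p=3/2$ and $q=3$, so that $p/d\le3/4$. By Horn's inequality,
\[
\bigl\|\A_U^{-1/2}(\boldsymbol\Phi\A_U-\A_U\boldsymbol\Phi)\A_U^{-1/2}\bigr\|_p^p
\le\Lambda^p\sum_jg_j\,j^{-p/d}
\le\Lambda^p\int_0^{n(U)}x^{-p/d}dx\le4\Lambda^pn(U)^{1-p/d}.
\]
The middle step holds because the step function equal to $g_j$ on $(j-1,j]$ is at most one and has integral $n(U)$, while $x^{-p/d}$ decreases. Finally, $\|\Id-\A_U^{-1}\|_q\le n(U)^{1/q}$. Proposition~\ref{prop:coarea} now gives the claim.\qedbox

\subsection{Proof of Theorem~\ref{thm:sep}}
\label{app:sep}

\paragraph{The bump.}
Take a nonzero, nonnegative, smooth radial function supported in the unit ball. Its Fourier transform is radial, tends to zero at infinity, and has a unique, nondegenerate global maximum at the origin. Dilating this transform by a sufficiently large constant gives a Schwartz function $\phi(x)=\varphi(|x|)$ with the following properties.
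\begin{itemize}
\item $\varphi'<0$ on $(0,2]$, and $\varphi(t)<\varphi(2)$ for $t>2$.
\item $\widehat{\phi h}=\psi*\hat h$, where $\psi$ is smooth, real, even and supported in the unit ball.
\end{itemize}
In this subsection, $\hat h$ is the unitary Fourier transform. In coordinates where $c=0$ and $r=1$, we have $\{|x|<R\}=\{\phi>\varphi(R)\}$ for $R\in[1,2]$. Since $\Delta_U\ge0$, the substitution $t=\varphi(R)$ gives, for any kernel,
\begin{equation}
\E\,\Delta_U(S)\le C\int_\R\Delta_U\bigl(\{i\in U:\phi(x_i)>t\}\bigr)\,dt.
\label{eq:radius}
\end{equation}

Let $T$ be convolution by $\psi$ on $L^2(\R^d)$. It is self-adjoint. For $z\in\mathbb Z^d$ let $Q_z=z+[-\frac12,\frac12)^d$. The next lemma is a decomposition into cubes in the manner of \citet{birman1977}.

\begin{lemma}
\label{lem:cubes}
Let $Y$ be an integral operator on $L^2(\R^d)$ whose kernel, for $\eta\in Q_z$, is
\[
\psi(\xi-\eta)\bigl(u_z(\xi)v_z(\eta)-1\bigr).
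\]
Suppose that $|u_z(\xi)-1|$ and $|v_z(\eta)-1|$ are at most $C\min\{1,a/(1+|z|)\}$ whenever $\eta\in Q_z$ and $|\xi-\eta|\le1$. Then $\mu_j(Y)\le Caj^{-1/d}$.
\end{lemma}

\noindent\textit{Proof.}
The operator $T1_{Q_z}$ is trace class, since it is an operator with a smooth, compactly supported kernel composed with $1_{Q_z}$. By translation invariance, its trace norm does not depend on $z$. Writing $uv-1=(u-1)v+(v-1)$ gives $\|Y1_{Q_z}\|_1\le Ca/(1+|z|)$. For $t\ge1$, the cubes with $|z|\le t$ thus contribute an operator of trace norm at most $Cat^{d-1}$; here we use $d\ge2$. The kernel of the remainder is bounded by $Cat^{-1}|\psi(\xi-\eta)|$, so by Young's inequality its operator norm is at most $Ca/t$. Hence $\mu_j(Y)\le Ca(t^{d-1}/j+1/t)$. Take $t=j^{1/d}$.\qedbox

\paragraph{Mat\'ern kernels.}
Use coordinates with $c=0$ and $r=1$. Put $\alpha=\nu+d/2$, $\lambda=\sqrt{2\nu}\,r/\ell$ in the original units, and $[\xi]=(\lambda^2+|\xi|^2)^{1/2}$. Up to a scalar factor, the RKHS norm is
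\[
\|h\|^2=\int[\xi]^{2\alpha}|\hat h(\xi)|^2d\xi .
\]
Neither this factor nor complexification changes singular values. We identify $\cH$ with $L^2$ through $h\mapsto[\,\cdot\,]^\alpha\hat h$. Multiplication by $\phi$ is then the bounded operator $\cM$ with kernel $\psi(\xi-\eta)[\xi]^\alpha/[\eta]^\alpha$. All constants below are independent of $\lambda>0$.

Let $P$ be the orthogonal projector onto the frequencies in $\Xi=\{\eta:[\eta]>2\}$. Since $T=T^*$,
\begin{equation}
\cM-\cM^*=(Y+Y_0)-(Y+Y_0)^*,\qquad Y=\cM P-T,\quad Y_0=\cM(I-P).
\label{eq:split}
\end{equation}

\emph{High frequencies.} The operator $Y$ has the form of Lemma~\ref{lem:cubes}, with
\[
m_z=\max\{2,[z]\},\qquad u_z(\xi)=([\xi]/m_z)^\alpha,\qquad v_z(\eta)=(m_z/[\eta])^\alpha1_\Xi(\eta).
\]
The function $[\,\cdot\,]$ is 1-Lipschitz and exceeds 2 on $\Xi$, so $u_z$ and $v_z$ are at most $C$ at the relevant points. For $|z|\ge4\sqrt d+2$ we have $Q_z\subset\Xi$ and $m_z=[z]\ge|z|$, so both equal $1+O(1/|z|)$. Hence $\mu_j(Y)\le Cj^{-1/d}$.

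\emph{Low frequencies.} Let $q=\lfloor\nu\rfloor$ and $W=\{0,\dots,q\}^d$, and let $\cH_W$ be the subspace of functions vanishing on $W$. For $h\in\cH_W$ put $h_1=Ph$ and $h_0=h-h_1$. The spectrum of $h_0$ lies in $|\xi|\le2$. By Cauchy--Schwarz, for every $x$ and every multi-index $\gamma$ of order $q+1$,
\begin{align*}
|h_1(x)|^2&\le C\|h\|^2\int\max\{2,|\xi|\}^{-2\alpha}d\xi\le C\|h\|^2,\\
|\partial^\gamma h_0(x)|^2&\le C\|h\|^2\int_{|\xi|\le2}|\xi|^{2q+2-2\alpha}d\xi\le C\|h\|^2.
\end{align*}
The integrals converge because $0<\nu<q+1$. So $h_0$ differs from its Taylor polynomial of degree $q$ at the origin by at most $C|x|^{q+1}\|h\|$. On $W$ we have $h_0=-h_1$, so this polynomial is at most $C\|h\|$ in absolute value there. A polynomial of degree at most $q$ is determined by its values on $W$, so its coefficients obey the same bound. Therefore
\[
|h_0(x)|\le C(1+|x|)^{q+1}\|h\|\qquad(h\in\cH_W,\ x\in\R^d).
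\]
The spectrum of $Y_0h=\phi h_0$ lies in $\{[\xi]\le3\}$, so $\|Y_0h\|^2\le9^\alpha\int\phi^2|h_0|^2$. Sum this over an orthonormal basis of $\cH_W$. The sum of $|h_0(x)|^2$ over the basis is the squared norm of the functional $h\mapsto h_0(x)$. Hence
\[
\bigl\|Y_0|_{\cH_W}\bigr\|_2^2\le C\int\phi(x)^2(1+|x|)^{2q+2}dx\le C,
\]
and $\mu_j(Y_0|_{\cH_W})\le Cj^{-1/2}\le Cj^{-1/d}$.

\emph{Conclusion.} The space $\cH_W$ is the RKHS of $f$ conditioned on $f|_W$, and it is invariant under $\cM$. For the restriction $\cM_W$, the operator $\cM_W-\cM_W^*$ is the compression of Eq.~\eqref{eq:split} to $\cH_W$. Its singular values are therefore at most $Cj^{-1/d}$.

Let a prime denote quantities computed after conditioning on both $\mathbf u$ and $f|_W$. Proposition~\ref{prop:transfer}, applied to $\cH_W$, and Eq.~\eqref{eq:radius} give $\E\,\Delta_U'(S)\le Cn'(U)^{1-1/d}$. The matrix $\D-\D'$ is positive semidefinite of rank at most $|W|$. By Weyl's inequalities, $n'(V)\le n(V)\le n'(V)+|W|$ for every $V\subset[N]$. Thus
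\[
\E\,\Delta_U(S)\le Cn(U)^{1-1/d}+2|W|.
\]

\paragraph{The RBF kernel.}
Rescale so that $\ell=1$. We first give the spectral density a polynomial tail. Let $\bar a=C_1a$, with $C_1\ge8$ sufficiently large in terms of $d$, and define
\[
F(t)=\int_0^t\min\{x,\bar a/x\}\,dx .
\]
Let $\tilde k$ be the kernel with spectral density $\sigma_f^2(2\pi)^{-d/2}e^{-F(|\xi|)}$. This density equals that of $k$ for $|\xi|^2\le\bar a$ and dominates it elsewhere. Its mass on $|\xi|^2>\bar a$ is
\begin{equation}
C\sigma_f^2\,\frac{\bar a^{d/2}e^{-\bar a/2}}{\bar a-d}\le\sigma_f^2e^{-\bar a/4}\le\frac{\min\{\sigma^2,\epsilon\}}{N(N+M)}.
\label{eq:tail}
\end{equation}
The joint covariance $\boldsymbol\Sigma$ of $(\y,\mathbf u)$ is at least $\min\{\sigma^2,\epsilon\}\Id$. By Eq.~\eqref{eq:tail}, $\boldsymbol\Sigma\preceq\tilde{\boldsymbol\Sigma}\preceq(1+1/N)\boldsymbol\Sigma$. Schur complements are monotone and homogeneous, so $\A\preceq\tilde\A\preceq(1+1/N)\A$. Hence $n(V)\le\tilde n(V)\le n(V)+1$ for every $V$, and it suffices to prove the theorem for $\tilde k$.

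\emph{Large spheres, $r\ge\sqrt{\bar a}$.} Move $c$ to the origin and divide the coordinates by $r$. The squared RKHS norm of $\tilde k$ becomes proportional to $\int w|\hat h|^2$, where
\[
w(\xi)=e^{F(|\xi|/r)},\qquad|\nabla\log w(\xi)|\le\min\{\sqrt{\bar a}/r,\ \bar a/|\xi|\}\le\min\{1,\bar a/|\xi|\}.
\]
Identify the RKHS with $L^2$ through $h\mapsto\sqrt w\,\hat h$. Then $\cM-T$ satisfies the hypotheses of Lemma~\ref{lem:cubes}, with $u_z(\xi)=\sqrt{w(\xi)/w(z)}$ and $v_z(\eta)=\sqrt{w(z)/w(\eta)}$. So $\cM$ is bounded and $\mu_j(\cM-\cM^*)\le Caj^{-1/d}$. Proposition~\ref{prop:transfer} and Eq.~\eqref{eq:radius} give $\E\,\tilde\Delta_U(S)\le Ca\,\tilde n(U)^{1-1/d}$.

\emph{Small spheres, $r<\sqrt{\bar a}$.} The matrix $\tilde\K_S$ is the Gram matrix of the functions $\xi\mapsto\exp(\mathrm i\,\xi\cdot(x_i-c))$, $i\in S$, in $L^2$ of the spectral measure. Replace each function by zero on $|\xi|^2>\bar a$, and by its Taylor polynomial of degree below $j=\lceil20\bar a\rceil$ elsewhere. On the second region $|\xi\cdot(x_i-c)|\le2\bar a$, so the pointwise error is at most $(2\bar a)^j/j!\le e^{-j}$. The new functions span a space of dimension at most $j^d$. By Eq.~\eqref{eq:tail}, their squared errors sum to at most
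\[
N\sigma_f^2(e^{-2j}+e^{-\bar a/4})\le2\sigma^2 .
\]
So the eigenvalues of $\tilde\K_S$ after the first $j^d$ sum to at most $2\sigma^2$. Since $\tilde\D_S\preceq\tilde\K_S$, Eq.~\eqref{eq:delta} gives $\tilde\Delta_U(S)\le\tilde n(S)\le j^d+2\le Ca^d$.\qedbox

\subsection{Proof of Theorem~\ref{thm:area}}
\label{app:area}

\paragraph{Running time and sizes.}
Consider a cell $U$, and a closed ball of the least radius $r^*$ that contains at least $m$ of its points. The centre drawn in step 2 lies in this ball with probability at least $\beta$, and then $r\le2r^*$. If $r=0$, the draw is accepted. Otherwise $r^*>0$, and the ball of radius $2r\le4r^*$ about $c$ can be covered by $17^d$ balls of radius $r^*/2$. Each of these holds at most $m-1<\beta|U|$ points, so the draw is again accepted.

A trial takes $O(d|U|)$ time with linear-time selection. Every cut has $\beta|U|\le|S|\le|U|/2$, so both parts have at most $(1-\beta)|U|$ points. The recursion therefore has depth $O(\beta^{-1}\log N)$, which gives the running time. Any two consecutive blocks of step 5 hold more than $b$ points together, so there are at most $2B+1$ blocks.

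\paragraph{Effective dimension.}
When $r=0$, the matrix $\D_S$ has rank at most one, and $\Delta_U(S)\le1$ by Eq.~\eqref{eq:delta}. So the bound of Theorem~\ref{thm:sep} holds for every cut, conditionally on the cell and the accepted centre.

Order the cuts in stages $j=1,\dots,j^*$, where $j^*\ge0$ is minimal with $N(1-\beta)^{j^*}\le b$. Stage $j$ cuts, once each, the cells with more than $\max\{b,N(1-\beta)^j\}$ points. By induction, no such cell remains after stage $j$. The stage makes at most $B_j=(1-\beta)^{-j}$ cuts.

Let $t_j$ be the expected sum of $n(U)$ over the cells after stage $j$, so that $t_0=n$. Theorem~\ref{thm:sep}, H\"older's inequality over the cells and Jensen's inequality give, with $C\ge1$,
\[
t_j\le t_{j-1}+C\bigl(aB_j^{1/d}t_{j-1}^{1-1/d}+a^dB_j\bigr)\le\bigl(t_{j-1}^{1/d}+CaB_j^{1/d}\bigr)^d.
\]
The last step is the binomial theorem with $d\ge2$. The $B_j$ grow geometrically and $B_{j^*}\le B/(1-\beta)$, so $\sum_jB_j^{1/d}\le CB^{1/d}$. Thus $t_{j^*}^{1/d}\le n^{1/d}+CaB^{1/d}$. By subadditivity, the merges of step 5 do not increase the sum. This proves Eq.~\eqref{eq:area-n}.

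\paragraph{Log-determinant.}
The law of $\cP$ does not depend on the noise, and $a$ does not increase with $\sigma^2$. So Eq.~\eqref{eq:area-n} holds for $n_\tau$ at every $\tau\in(0,1]$. Also $n_\tau(\cP)\le\tau Ns=\tau Bbs$. Together these give
\[
\E\,n_\tau(\cP)\le\bigl(n_\tau^{1/d}+e_\tau^{1/d}\bigr)^d,\qquad e_\tau=(Ca)^dB\min\{1,\tau bs\}.
\]
Since $\min\{1,x\}\le2x/(1+x)$, we have $\int_0^1e_\tau\,d\tau/\tau\le2(Ca)^dBL$. Equation~\eqref{eq:area-J} follows from Eq.~\eqref{eq:integral} and Minkowski's inequality in $L^d(d\tau/\tau)$. Equation~\eqref{eq:area-E} follows from Eq.~\eqref{eq:integral} and $(x+y)^d-x^d\le2^d(x^{d-1}y+y^d)$.

Finally, $n_\tau\le N\min\{1,\tau s\}$, so the integral in Eq.~\eqref{eq:area-E} is at most $N^{1-1/d}(2+\log(1+s))$. Moreover $L/b\le Cb^{-1/2}\log(2+s)$. This gives Eq.~\eqref{eq:per-datum}.\qedbox

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}

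Here $|S|$ denotes volume, $\|\cdot\|_{L^1}$ is the norm of a function, and constants may depend on $\rho$ and $B$. Let $K$ be convolution by $\rho k_0$ on $L^2(\R^d)$. For a bounded measurable $S$, put $K_S=1_SK1_S$. If $\zeta$ is a feature map of $k_0$, then
\[
H(S):=\log\det(I+K_S)=\log\det\Bigl(I+\rho\int_S\zeta(x)\otimes\zeta(x)\,dx\Bigr).
\]
On positive trace-class operators, $\log\det(I+\cdot)$ is 1-Lipschitz in trace norm and has decreasing increments. So $H$ is increasing, submodular and translation invariant, and $|H(S)-H(S')|\le\rho|S\triangle S'|$.

\paragraph{The limit in $N$.}
Identify a block $U$ with the union $\Omega$ of its grid cells. After dilation by $1/\ell$, a cell has volume $s/\rho$. So $\log|\A_U|$ is the second expression for $H(\Omega/\ell)$, with $\zeta$ replaced on each cell by its value at the centre. Since $\zeta$ is uniformly continuous, the sum of the errors over the blocks tends to zero, uniformly over partitions.

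Conversely, any finite measurable partition with volumes at most $1/B$ can be approximated in measure by admissible grid partitions. The $o(N)$ surplus cells go into one extra block. Hence
\begin{equation}
\lim_{N\to\infty}\ell^{d-1}\cE^\star=\inf\sum_rp_\ell(\Omega_r)-p_\ell([0,1]^d),\qquad
p_\ell(S)=\ell^{d-1}\bigl(H(S/\ell)-c_\rho(0)|S/\ell|\bigr),
\label{eq:continuum}
\end{equation}
with the infimum over the partitions that define $\mathcal A_B$. The volume terms cancel. By subadditivity we may merge parts whose total volume is at most $1/B$, so $2B$ parts suffice.

\paragraph{Comparison with a cut.}
The following estimate is that of \citet{laptev1996}. Let $g\in C^2[0,\|K\|]$ with $g(0)=0$, and let $(e_j)$ be an orthonormal eigenbasis of $K_S$ in $L^2(S)$. The spectral measure of $K$ at $e_j$ has mean $\langle e_j,K_Se_j\rangle$ and variance $\|1_{S^c}Ke_j\|^2$. Taylor's formula about the mean, summed over $j$, gives
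\begin{equation}
\tr g(K_S)-\tr\bigl(1_Sg(K)1_S\bigr)\in\tfrac12\|1_{S^c}K1_S\|_2^2\cdot\bigl[\min(-g''),\max(-g'')\bigr].
\label{eq:berezin}
\end{equation}
For $g(t)=\log(1+t)$ the second trace is $c_\rho(0)|S|$. Rescaling yields
\begin{equation}
\frac{q_\ell(S)}C\le p_\ell(S)\le q_\ell(S)\le C\Per(S),\qquad
q_\ell(S)=\rho^2\int k_0(z)^2\,\frac{|S\setminus(S+\ell z)|}{\ell}\,dz,
\label{eq:sandwich}
\end{equation}
where we used $|S\setminus(S+z)|\le|z|\Per(S)$.

\paragraph{Fixed sets.}
We claim that every bounded set of finite perimeter satisfies
\begin{equation}
\lim_{\ell\to0}p_\ell(S)=\tfrac\varsigma2\Per(S).
\label{eq:fixed}
\end{equation}
Following \citet{kac1954}, start with $g(t)=t^j$, $j\ge2$. For the set $S/\ell$, the left side of Eq.~\eqref{eq:berezin} times $\ell^{d-1}$ equals
\[
\rho^j\int\prod_{i=1}^jk_0(z_i-z_{i-1})\ \frac{\bigl|\bigcap_{i=0}^{j-1}(S-\ell z_i)\bigr|-|S|}{\ell}\ dz_1\cdots dz_{j-1},\qquad z_0=z_j=0.
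\]
The quotient is at most $\Per(S)\sum_i|z_i|$ in absolute value. \citet{kiderlen2018} show that, for a bounded set of finite perimeter and finitely many vectors $w_i$,
\[
\Bigl|\bigcup_i(S+\ell w_i)\Bigr|=|S|+\ell\int_{\partial^*S}\max_i(w_i\cdot\omega)+o(\ell),
\]
where $\omega$ is the outer normal on the reduced boundary. By inclusion--exclusion, our quotient tends to $-\int_{\partial^*S}\max_i(z_i\cdot\omega)$. Dominated convergence and the rotation invariance of $k_0$ show that the integral converges to $\Per(S)$ times a constant independent of $S$.

For $j=1$ the difference of traces is zero. Now approximate $\log(1+t)$ in $C^2[0,\|K\|]$ by polynomials that vanish at zero. By Eqs.~\eqref{eq:berezin} and \eqref{eq:sandwich}, an error $\delta$ in $C^2$ changes $p_\ell(S)$ by at most $C\delta\Per(S)$, uniformly in $\ell$. So Eq.~\eqref{eq:fixed} holds with some constant independent of $S$. For a ball $S$, the multidimensional strong Szeg\H{o} theorem \citep{widom1960,widom1980} states that
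\[
p_\ell(S)\to\frac14\int_{\partial S}\int_{\R^d}|x\cdot\omega|\,c_\rho(x)^2\,dx .
\]
This identifies the constant as $\varsigma/2$. Inserting a fixed partition into Eq.~\eqref{eq:continuum} now proves the upper bound in the theorem.

\paragraph{Varying sets.}
For the lower bound, the blocks may depend on $\ell$. We show that if $S_\ell\subset[0,1]^d$ and $|S_\ell\triangle S|\to0$, then
\begin{equation}
\liminf_{\ell\to0}p_\ell(S_\ell)\ge\tfrac\varsigma2\Per(S).
\label{eq:liminf}
\end{equation}
The argument combines convexity and mollification, as for other nonlocal perimeters \citep{ponce2004,chambolle2010}. For bounded, compactly supported $u\ge0$, define
\[
\hat p_\ell(u)=\int_0^\infty p_\ell(\{u>t\})\,dt .
\]
The integral of this form associated with an increasing submodular set function is positively homogeneous and subadditive \citep{choquet1954}. Since $p_\ell$ is such a set function minus a measure, $\hat p_\ell$ has both properties. It is also translation invariant and continuous in $L^1$. Hence $\hat p_\ell(u*\eta)\le\hat p_\ell(u)$ for every smooth, compactly supported probability density $\eta$. For smooth $u$, the classical coarea formula, Eqs.~\eqref{eq:sandwich} and \eqref{eq:fixed} and dominated convergence give
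\[
\hat p_\ell(u)\le C\|\nabla u\|_{L^1},\qquad\hat p_\ell(u)\to\tfrac\varsigma2\|\nabla u\|_{L^1}.
\]

Fix $\eta$, and put $u_\ell=1_{S_\ell}*\eta$ and $u=1_S*\eta$. Then $u_\ell\to u$ in $C^1$. Let $\chi\ge0$ be smooth, compactly supported and equal to one on all their supports. For $\delta>0$ and small $\ell$, the function $u+\delta\chi-u_\ell$ is nonnegative, so
\[
\hat p_\ell(u+\delta\chi)\le\hat p_\ell(u_\ell)+\hat p_\ell(u+\delta\chi-u_\ell)
\le p_\ell(S_\ell)+C\|\nabla(u-u_\ell+\delta\chi)\|_{L^1}.
\]
Letting $\ell\to0$ and then $\delta\to0$ gives $\liminf p_\ell(S_\ell)\ge\frac\varsigma2\|\nabla(1_S*\eta)\|_{L^1}$. As $\eta$ shrinks to a point mass, the last norm tends to $\Per(S)$. This proves Eq.~\eqref{eq:liminf}.

\paragraph{Compactness.}
Take partitions with at most $2B$ parts that attain the infimum in Eq.~\eqref{eq:continuum} up to $o(1)$. By the upper bound and Eq.~\eqref{eq:sandwich}, each part $S_\ell$ has $q_\ell(S_\ell)\le C$. Let $\eta$ be a smooth probability density supported in the unit ball, where $k_0$ is bounded away from zero. Put $v_\ell=\int\eta(z)1_{S_\ell}(\cdot-\ell z)\,dz$. Using $\int\nabla\eta=0$, we obtain
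\[
\|v_\ell-1_{S_\ell}\|_{L^1}\le C\ell\,q_\ell(S_\ell),\qquad\|\nabla v_\ell\|_{L^1}\le Cq_\ell(S_\ell).
\]
By Rellich's theorem, every sequence $\ell\to0$ has a subsequence along which all the parts converge in measure. The limits form a partition of the cube with volumes at most $1/B$. Apply Eq.~\eqref{eq:liminf} to each part and Eq.~\eqref{eq:fixed} to the cube, whose perimeter is $2d$. The lower limit of Eq.~\eqref{eq:continuum} is then at least $\varsigma$ times the interface area of the limiting partition. This is at least $\varsigma\mathcal A_B$, and by the upper bound the limiting partition attains $\mathcal A_B$.\qedbox

\subsection{Proof of Proposition~\ref{prop:exact}}

The function $\mathbf v^\top\K\mathbf v+\sigma^{-2}\|\y-\K\mathbf v\|^2$ is minimized at $\mathbf v=(\K+\sigma^2\Id)^{-1}\y$, with value $\y^\top(\K+\sigma^2\Id)^{-1}\y$. So $\max_{\mathbf v}\mathcal L$ is $\log p(\y)$ with $\Gamma$ replaced by $J(\cP)$. This proves the first claim.

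The second adapts the lower bound of \citet{burt2020} to the dense endpoint. For $\y\sim\mathcal N(0,\K+\sigma^2\Id)$,
\begin{align*}
2\,\E_{\y}[\log p(\y)-\cF_{\mathrm E}]&=\tr\bigl[(\Q+\sigma^2\Id)^{-1}\D\bigr]\\
&\quad+\log|\Id+\sigma^{-2}\Q|+\log|\Id+\sigma^{-2}\D|-\log|\Id+\sigma^{-2}\K|.
\end{align*}
The second line is nonnegative, because $\K=\Q+\D$ and $\log|\Id+\cdot|$ is subadditive on positive semidefinite matrices. Let $\boldsymbol\Pi$ be the orthogonal projector onto $\ker\Q$, which has codimension at most $M$. Then $(\Q+\sigma^2\Id)^{-1}\succeq\sigma^{-2}\boldsymbol\Pi$ and $\boldsymbol\Pi\D=\boldsymbol\Pi\K$. By Ky Fan's principle, the trace is at least $\sigma^{-2}\sum_{j>M}\mu_j(\K)\ge n_0-M$.\qedbox

\end{document}
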